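\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mra}{\mathrm{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}

\title{The Schr\"odinger bridge for time series\\ without stochastic calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

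\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Hamdouche, Henry-Labord\`ere and Pham which
identifies the Schr\"odinger bridge for a time series as a diffusion with an explicit
path-dependent drift. The proof regresses a small increment of the path on the slope of the
chord that leads to the next observation. The residual is exactly Gaussian, whatever the data
distribution, and the conditional mean of the slope is the drift.

No It\^o integral, partial differential equation, martingale theorem or stopping time is used,
even for the identity between entropy and energy. As in the original statement, the data
distribution is only assumed to have a density and finite relative entropy.
\end{abstract}

\section{Introduction}

One way to generate synthetic time series is to simulate the process that is closest to
Brownian motion, in relative entropy, among those having the data distribution at the
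observation dates. Hamdouche, Henry-Labord\`ere and Pham \cite[Theorem 3.1]{HHP} showed that
this process, the Schr\"odinger bridge for time series (SBTS), solves a stochastic differential
equation with an explicit drift, and that this drift has minimal energy. Their theorem is the
starting point of the statistical and numerical studies \cite{MP,SSS}.

Three methods are commonly used for results of this kind. The {\it $h$-transform method}
\cite{DaiPra}, followed in \cite{HHP} and in the extensions \cite{GZZ,DPZ}, shows that the
density process comes from a classical solution of a backward equation, and then applies It\^o's
formula and Girsanov's theorem. In \cite{HHP}, the cost is computed from the identity between
entropy and energy, which is taken as known. The {\it martingale representation method} of
F\"ollmer \cite{Fol85,Fol86}, see Lehec \cite{Lehec} and the variant of L\'eonard \cite{Leo},
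produces an abstract drift and proves that identity by Girsanov's theorem and localization.
For regular densities, the drift is then computed by the Clark--Ocone formula. The
{\it filtering method}, see Baudoin \cite{Bau}, starts from the equation of the Brownian bridge
in an enlarged filtration and projects it by the innovation theorem \cite[Chapter 7]{LS}. A
similar projection underlies bridge matching for time series \cite{PGJ}. For a single date,
Koike \cite{Koike} gives a recent account, and obtains the equation for an arbitrary target law.

In this note, we prove the full theorem of \cite{HHP} from the regression
\[
X_{t+\delta}-X_t \;=\; \delta\,\frac{X_{t_{i+1}}-X_t}{t_{i+1}-t}\;+\;R,
\]
where $t_{i+1}$ is the next observation date. Under the Wiener measure, $R$ is Gaussian with
variance $\delta+O(\delta^2)$, and is independent of the past and of all the observations.
Reweighting by a function of the observations cannot alter this. The equation is then read off
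from a first-order expansion of a characteristic function.

The simplification with respect to the three methods above is that the stochastic calculus on
which they rest disappears. We use neither It\^o's formula, the general Girsanov theorem,
martingale representation, L\'evy's characterization nor the bridge equation. Apart from basic
measure theory and Gaussian computations, the only result quoted is the variational formula for
relative entropy, which is valid on any Polish space. Since the density process is never
differentiated in time, its zeros and its behaviour at the observation dates need no treatment.

Our contribution is this route, and its ingredients have known sources. The closest argument is
the filtering one. The regression is the harness property of Brownian motion, whose link with
bridges is explained by Mansuy and Yor \cite{MY}. The expression of the drift as a conditional
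slope is known, see \cite[Section 2]{Koike} and \cite[Proposition 3.3]{HHP}. Differentiating a
characteristic function is the idea of the usual proof of the innovation theorem \cite{LS},
where the derivative comes from It\^o's formula. The decomposition \eqref{pyth} goes back to
Csisz\'ar \cite{Csi}. Finally, Lemma \ref{lem} is due to F\"ollmer, and we prove it by running
arguments of \cite{Leo} and \cite{BD,Lehec} on step processes, for which a change of measure
amounts to completing a square.

\section{Problem formulation}

Fix dates $0=t_0<t_1<\dots<t_N=T$, write $\Tc=\{t_1,\dots,t_N\}$, and let $\mu$ be a probability
measure on $(\R^d)^N$. Let $\Omega$ be the space of continuous paths $[0,T]\to\R^d$ starting at
$0$, with the uniform norm, canonical process $X$, canonical filtration $\F=(\Fc_t)$ and Wiener
measure $\W$. We put $\bX_{t_i}=(X_{t_1},\dots,X_{t_i})$ and $\bX=\bX_{t_N}$. The relative entropy
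is $\Hc(\P|\W)=\E_\P[\ln\frac{\dd\P}{\dd\W}]$ if $\P\ll\W$, and $+\infty$ otherwise. The SBTS
problem is to
\begin{equation}\label{SB}
\text{minimize } \Hc(\P|\W) \text{ over the set } \Pc_\Tc^\mu
\text{ of laws $\P$ on $\Omega$ under which } \bX\sim\mu .
\end{equation}

To state its control version, call a progressively measurable process $\alpha$ a {\it drift of}
$\P$ if $\E_\P\int_0^T|\alpha_t|\,\dd t<\infty$ and $W=X-\int_0^\cdot\alpha_t\,\dd t$ is an
$\F$-Brownian motion under $\P$. With $\imath=\sqrt{-1}$, the last condition means that
\begin{equation}\label{BM}
\E_\P\big[1_A\,e^{\imath\lambda\cdot(W_t-W_s)+\frac12|\lambda|^2(t-s)}\big]=\P(A),
\qquad 0\le s\le t\le T,\quad A\in\Fc_s,\quad \lambda\in\R^d .
\end{equation}
Writing $\|\alpha\|^2=\int_0^T|\alpha_t|^2\dd t$, we define the energy and the value of the
control problem by
\[
J(\P,\alpha)=\tfrac12\E_\P\|\alpha\|^2,\qquad
V_{SBTS}=\inf\big\{J(\P,\alpha):\ \P\in\Pc_\Tc^\mu,\ \alpha\text{ is a drift of }\P\big\}.
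\]

The two problems are linked by the lemma below, which \cite{HHP} quotes and which we prove in
order to be self-contained. Recall that Jensen's inequality gives
\begin{equation}\label{DV}
\E_\P[f]-\ln\E_\W[e^f]\;\le\;\Hc(\P|\W)
\end{equation}
whenever $\E_\W[e^f]<\infty$ and $f$ is nonnegative or $\P$-integrable. The Donsker--Varadhan
formula \cite[Lemma 1.4.3]{DE} states that $\Hc(\P|\W)$ is the supremum of the left-hand side
over bounded continuous $f$.

\begin{lem}\label{lem}
If $\alpha$ is a drift of $\P$, then $J(\P,\alpha)=\Hc(\P|\W)$ in $[0,\infty]$.
\end{lem}

\begin{proof}
Let $\theta$ be a step process: on each cell $[s_k,s_{k+1})$ of a finite partition of $[0,T]$, it
equals a bounded $\Fc_{s_k}$-measurable vector $\theta_k$. Every progressively measurable process
in $L^2(\dd t\otimes\P)$ is an $L^2$ limit of step processes, with the same bound if it is bounded
(truncate it, then replace it on each cell of a fine uniform partition by its average over the
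preceding cell, and by $0$ on the first). Write
$\theta\bullet W=\sum_k\theta_k\cdot(W_{s_{k+1}}-W_{s_k})$, a finite sum with mean zero under $\P$.
For measurable $g\ge0$,
\begin{equation}\label{shift}
\E_\P\Big[g\Big(W+\int_0^\cdot\theta_t\,\dd t\Big)\,e^{-\theta\bullet W-\frac12\|\theta\|^2}\Big]
=\E_\W[g].
\end{equation}
Indeed, condition on $\Fc_{s_k}$ and complete the square. The $k$-th factor of the weight has
mean one, and moves the mean of the Gaussian increment $W_{s_{k+1}}-W_{s_k}$ to
$-(s_{k+1}-s_k)\theta_k$. It does not affect the Brownian bridge over the cell, which is
independent of this increment. Adding $\int\theta_t\,\dd t$ thus restores a Brownian motion, cell
after cell.

Take $f=\theta\bullet X-\frac12\|\theta\|^2$. By \eqref{shift} for $\W$, $-\theta$ and $g=1$, we
have $\E_\W[e^f]=1$, so \eqref{DV} reads
\[
\E_\P\int_0^T\big(\theta_t\cdot\alpha_t-\tfrac12|\theta_t|^2\big)\dd t\;\le\;\Hc(\P|\W).
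\]
Letting $\theta\to\alpha1_{|\alpha|\le m}$ with $|\theta|\le m$, and then $m\to\infty$, gives
$J(\P,\alpha)\le\Hc(\P|\W)$.

Conversely, suppose that $J(\P,\alpha)<\infty$, and let $f$ be bounded and continuous. Jensen's
inequality in \eqref{shift}, with $g=e^f$, gives
\[
\E_\P\Big[f\Big(W+\int_0^\cdot\theta_t\,\dd t\Big)\Big]-\ln\E_\W[e^f]\;\le\;\tfrac12\E_\P\|\theta\|^2 .
\]
As $\theta\to\alpha$ in $L^2$, the argument of $f$ tends to $X$ in probability. Passing to the
limit and taking the supremum over $f$ gives $\Hc(\P|\W)\le J(\P,\alpha)$.
\end{proof}

\section{Solution to the Schr\"odinger bridge for time series}

Let $p_\tau$ be the density of $\Nc(0,\tau I_d)$. Under $\W$, the vector $\bX$ has density
$\mu_\Tc^W=\prod_{i=0}^{N-1}p_{t_{i+1}-t_i}(x_{i+1}-x_i)$, where $x_0=0$. Our hypotheses are those
of \cite{HHP}: $\mu$ has a density, also written $\mu$, and
\[
\Hc(\mu|\mu_\Tc^W)=\int\ln\rho\;\dd\mu<\infty,\qquad\text{where }\rho=\mu/\mu_\Tc^W .
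\]
Let $\mu_i$ and $\mu_i^W$ be the marginal densities of $\bx_i=(x_1,\dots,x_i)$ under $\mu$ and
$\mu_\Tc^W$, with $\mu_0=\mu_0^W=1$. For $t_i<t<t_{i+1}$, integration of $\rho$ against the
Brownian transition densities gives
\begin{equation}\label{h}
\begin{aligned}
h_i(t,x;\bx_i)&:=\E_\W\big[\rho(\bX)\,\big|\,\bX_{t_i}=\bx_i,\ X_t=x\big]\\
&\phantom{:}=\frac1{\mu_i^W(\bx_i)}\int_{\R^d}
\frac{p_{t_{i+1}-t}(y-x)}{p_{t_{i+1}-t_i}(y-x_i)}\;\mu_{i+1}(\bx_i,y)\,\dd y .
\end{aligned}
\end{equation}
Since $t>t_i$, the ratio in the integral is a decaying Gaussian function of $y$. It is therefore
bounded in $y$, together with its $x$-gradient, locally uniformly in $(t,x)$. If
$0<\mu_i(\bx_i)<\infty$, which holds $\mu$-a.s., it follows that $0<h_i<\infty$, that we may
differentiate in $x$ under the integral, and that
\[
\mra^*(t,x;\bx_i):=\nabla_x\ln h_i(t,x;\bx_i)
\]
is continuous in $(t,x)\in(t_i,t_{i+1})\times\R^d$. We set $\mra^*=0$ for the other $\bx_i$ and at
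the dates $t_i$ themselves (see Remark \ref{remreg}).

We can now state \cite[Theorem 3.1]{HHP}.

\begin{thm}\label{thm}
Let $\P^*=\rho(\bX)\W$, and let $\alpha_t^*=\mra^*(t,X_t;\bX_{t_i})$ for $t_i\le t<t_{i+1}$.
Under $\P^*$,
\begin{equation}\label{SDE}
X_t=\int_0^t\alpha_s^*\,\dd s+W_t,\qquad 0\le t\le T,
\end{equation}
where $W$ is an $\F$-Brownian motion. The law $\P^*$ is the unique solution of \eqref{SB}, and
\[
V_{SBTS}=J(\P^*,\alpha^*)=\Hc(\P^*|\W)=\Hc(\mu|\mu_\Tc^W).
\]
\end{thm}

\begin{proof}
By the definition of $\rho$, we have $\P^*\in\Pc_\Tc^\mu$ and
$\Hc(\P^*|\W)=\Hc(\mu|\mu_\Tc^W)<\infty$. Write $\E^*=\E_{\P^*}$. Taking $f=c|\bX|^2$ in \eqref{DV},
with $c>0$ small, shows that $\E^*|\bX|^2<\infty$.

\smallskip\noindent{\it Step 1: regression on the slope.}
For $t_i\le t<t+\delta<t_{i+1}$, put
\[
S_t=\frac{X_{t_{i+1}}-X_t}{t_{i+1}-t},\qquad R_{t,\delta}=X_{t+\delta}-X_t-\delta S_t .
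\]
Under $\W$, the Gaussian vector $R_{t,\delta}$ is uncorrelated with $X_u$ for all $u\le t$ and all
$u\ge t_{i+1}$. Hence
\begin{equation}\label{key}
R_{t,\delta}\text{ is independent of }\Fc_t\vee\sigma(\bX),\text{ with law }
\Nc\Big(0,\Big(\delta-\frac{\delta^2}{t_{i+1}-t}\Big)I_d\Big).
\end{equation}
As $\dd\P^*/\dd\W$ is a function of $\bX$, \eqref{key} also holds under $\P^*$. In particular,
the identity $S_t=S_{t_i}-R_{t_i,t-t_i}/(t_{i+1}-t)$ gives
\begin{equation}\label{bound}
\E^*|S_t|^2\le\E^*|S_{t_i}|^2+\frac{d}{t_{i+1}-t}<\infty,\qquad t_i<t<t_{i+1}.
\end{equation}

\smallskip\noindent{\it Step 2: $\alpha^*$ is the conditional slope.}
Differentiating \eqref{h} in $x$ inserts the factor $(y-x)/(t_{i+1}-t)$ in the integral. By Bayes'
formula, we thus have $\P^*$-a.s.
\begin{equation}\label{slope}
\alpha_t^*=\frac{\E_\W[\rho(\bX)S_t\,|\,\Fc_t]}{\E_\W[\rho(\bX)\,|\,\Fc_t]}=\E^*[S_t\,|\,\Fc_t],
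\qquad t_i<t<t_{i+1}.
\end{equation}
So $\alpha_t^*$ also obeys the bound \eqref{bound}. The square root of this bound is integrable
in $t$, whence $\E^*\int_0^T|\alpha_t^*|\,\dd t<\infty$. Moreover, on $(t_i,t_{i+1})$, the process
$\alpha^*$ has continuous paths and is locally bounded in $L^2(\P^*)$, so it is continuous in
$L^1(\P^*)$.

\smallskip\noindent{\it Step 3: the equation.}
Define $W$ by \eqref{SDE}. For fixed $t\in(t_i,t_{i+1})$ and $\delta\downarrow0$, this continuity
yields
\[
W_{t+\delta}-W_t=R_{t,\delta}+\delta\,(S_t-\alpha_t^*)+o(\delta)\qquad\text{in }L^1(\P^*).
\]
Fix $s,A,\lambda$ as in \eqref{BM}. For $t\ge s$, let $U_t$ be the bounded $\Fc_t$-measurable
variable inside the expectation in \eqref{BM}, and let $\varphi(t)=\E^*[U_t]$. If $t$ is not one
of the dates, we use $|e^{\imath a}-e^{\imath b}|\le|a-b|$ and integrate out $R_{t,\delta}$ by
\eqref{key}:
\begin{align*}
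\varphi(t+\delta)
&=\exp\Big(\frac{|\lambda|^2\delta^2}{2(t_{i+1}-t)}\Big)\,
\E^*\big[U_t\,e^{\imath\delta\lambda\cdot(S_t-\alpha_t^*)}\big]+o(\delta)\\
&=\varphi(t)+\imath\delta\,\lambda\cdot\E^*\big[U_t\,(S_t-\alpha_t^*)\big]+o(\delta).
\end{align*}
The last expectation vanishes by \eqref{slope}. Thus $\varphi$, which is continuous on $[s,T]$ by
bounded convergence, has right derivative zero outside a finite set. It is therefore constant,
equal to $\varphi(s)=\P^*(A)$. This is \eqref{BM}, so $\alpha^*$ is a drift of $\P^*$.

\smallskip\noindent{\it Step 4: optimality.}
Let $\P\in\Pc_\Tc^\mu$ with $\P\ll\W$. Since $\bX\sim\mu$, we have $\rho(\bX)>0$ $\P$-a.s., so
$\P\ll\P^*$. Integrating $\ln\frac{\dd\P}{\dd\W}=\ln\frac{\dd\P}{\dd\P^*}+\ln\rho(\bX)$ against $\P$
gives
\begin{equation}\label{pyth}
\Hc(\P|\W)=\Hc(\P|\P^*)+\Hc(\mu|\mu_\Tc^W).
\end{equation}
As $\Hc(\P|\P^*)>0$ unless $\P=\P^*$, the law $\P^*$ is the unique solution of \eqref{SB}. Finally,
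if $\alpha$ is a drift of any $\P\in\Pc_\Tc^\mu$, Lemma \ref{lem} gives
$J(\P,\alpha)=\Hc(\P|\W)\ge\Hc(\P^*|\W)=J(\P^*,\alpha^*)$.
\end{proof}

\begin{rem}\label{remreg}
The proof in \cite{HHP} treats $h_i$ as a positive classical solution of the heat equation on
$[t_i,t_{i+1})\times\R^d$, continuous up to $t_{i+1}$. The hypotheses do not guarantee this at the
endpoints. Take $N=d=T=1$. For a uniform law $\mu$, the terminal value $\rho$ is discontinuous
and vanishes outside an interval. For $\mu(y)\propto(1+y^2)^{-2}$, we have
$h_0(0,x)=e^{-x^2/2}\int e^{xy}\mu(y)\,\dd y=\infty$ for every $x\ne0$. Both laws have finite
relative entropy, and both are covered by the proof above. The second shows that the gradient
formula for $\mra^*$ is in general meaningful only between the dates. The values chosen at the
dates affect neither \eqref{SDE} nor the energy.
\end{rem}

In \cite{HHP}, the assertion that the diffusion induces $\P^*$ is proved in the sense of
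Theorem~\ref{thm}, namely that $\P^*$ is a weak solution of \eqref{SDE}. Lemma \ref{lem} also shows
that there is no other solution in the finite-energy class, in which the control problem is
posed. No constraint on the law of $\bX$ is assumed here.

\begin{prop}
If $\alpha^*$ is a drift of a law $\P$ on $\Omega$ and $J(\P,\alpha^*)<\infty$, then $\P=\P^*$.
\end{prop}

\begin{proof}
Both \eqref{BM} and $J(\P,\alpha^*)$ are linear in $\P$. Hence $\alpha^*$ is a drift of
$\bar\P=\frac12(\P+\P^*)$, and Lemma \ref{lem} gives
$\Hc(\bar\P|\W)=\frac12\Hc(\P|\W)+\frac12\Hc(\P^*|\W)<\infty$. By strict convexity of $z\ln z$,
the densities of $\P$ and $\P^*$ coincide.
\end{proof}

\begin{rem}
The proof of the inequality $\Hc\le J$ in Lemma \ref{lem} applies unchanged to
$X=W+\int_0^\cdot\alpha_t\,\dd t$ on any filtered probability space, and bounds the relative
entropy of the law of $X$. So $\alpha^*$ remains optimal when controls may use extra randomness.
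\end{rem}

\end{document}
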